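\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}\newtheorem{Remark}{Remark}
\newcommand{\col}{{\rm col}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}
\title{Data-driven Dynamic Event-triggered Control with Long Delays:
Exact Convex Co-design of Dissipative Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers dynamic event-triggered control of an unknown continuous-time linear system over a delayed channel, given noisy data of full row rank. Wang et al.\ derived sufficient conditions for this problem from a looped-functional, for delays shorter than the sampling interval. We isolate a dissipation inequality that follows from their conditions, and from other criteria of the same quadratic type, and we characterize it exactly. For a given multiplier, which can be normalized to one if it is constant, some causal scheme satisfies the inequality if and only if a data-based Riccati equation is solvable and two linear matrix inequalities (LMIs) are feasible. The size of the LMIs does not depend on the delay, which may span any number of samples. A solution yields a gain, a triggering matrix and a sensor-side predictor that exponentially stabilize every system consistent with the data. An unknown constant delay below the design value is handled by finitely many adjustments of a waiting time. An exact dissipativity test is also given for the predictor-free loop of Wang et al. Finally, let a nondegenerate set of consistent systems shrink by a factor $\delta$ around a plant that has spectral abscissa $\alpha>0$ and is stabilizable after sampling. For small triggering thresholds, the LMIs then certify delays up to $(1-o(1))\alpha^{-1}\ln(1/\delta)$. No linear time-invariant controller tolerates asymptotically more, whereas the earlier conditions certify only bounded delays.
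\end{abstract}

\section{Introduction}
A networked control loop has to work with few transmissions and with late information. Event-triggering addresses the first requirement by sending a sample only when a test on it calls for an update \cite{Heemels2013}, and a dynamic variable can relax the test \cite{Girard}. Stability of the resulting sampled-data systems is usually certified by looped-functionals \cite{Seuret}, clock-dependent Lyapunov functions \cite{Briat}, lifting \cite{Heemels2016}, or Riccati equations \cite{Borgers}. Long delays can be compensated by predictors \cite{Selivanov}.

These methods start from a model. When only noisy measurements are available, one can instead design for all systems that explain them \cite{Waarde,Bisoffi}. This has been done for aperiodic sampling \cite{Berberich}, for input delays \cite{Rueda,Ayaka,Dinh}, and for event-triggered control \cite{WangDT,DePersis,Yang}.

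The closest work is that of Wang, Sun, Berberich, Wang, Allg\"ower and Chen \cite{Wang}, which treats noisy data, a dynamic trigger and a delay together in continuous time. Its Theorems 2 and 3 are data-based stability tests, and its Theorems 4--6 co-design the gain and the triggering matrix. All of them are only sufficient, and the delay is assumed shorter than the sampling interval. Co-design is either nonconvex, or made convex by restricting a slack matrix at the cost of further conservatism. The later co-design conditions in \cite{WangDT,Yang}, which concern discrete-time plants, are also only sufficient. We are not aware of a converse result for this co-design problem.

Our approach does not select a functional. We identify the dissipation inequality that such functionals establish, and we decide when it can be met. The contributions, under the rank condition and the triggering parameters of Section \ref{sec:pre}, are the following.
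\begin{enumerate}
\item[\textbf{c1)}] For the loop of \cite{Wang} and any delay, a necessary and sufficient test for dissipativity with a given multiplier, which also implies exponential stability (Theorem \ref{th:analysis}).
\item[\textbf{c2)}] As the main result, a necessary and sufficient condition for the existence of a dissipative scheme with a given multiplier, among all causal ways of forming the transmitted message. It consists of a Riccati solvability check and two LMIs of delay-independent size, and it yields an explicit stabilizing design with a predictor at the sensor (Theorem \ref{th:design}).
\item[\textbf{c3)}] An extension to unknown constant delays under the same condition, by finitely many adjustments of a waiting time (Theorem \ref{th:unknown}). Our conditions hold with a constant multiplier whenever any of \cite[Theorems 2--6]{Wang} applies (Corollary \ref{cor:compare}), and the converse fails (Section \ref{sec:ex}).
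\item[\textbf{c4)}] For a nondegenerate set shrinking to an exponentially unstable plant that is stabilizable after sampling, a proof that the delay certified with small thresholds is asymptotically optimal among linear time-invariant (LTI) controllers (Theorem \ref{th:delay}). The upper bound makes no reference to dissipativity.
\end{enumerate}

Several tools are borrowed. Lemma \ref{lem:lift} is a form of the lifting of sampled-data $H_\infty$ theory \cite{Bamieh}. Dynamic games, worst-case state estimates and Riccati conditions for delayed measurements are classical in $H_\infty$ control \cite{Basar,Nagpal}. Treating a relative transmission error as an opponent follows \cite{FuXie,Heemels2013}. The switching argument follows \cite{FuBarmish}, and the upper bound on the delay adapts the gain-margin argument of \cite{Khargonekar}. What is new is that the gain, the triggering matrix, the data uncertainty and an arbitrary delay can be handled jointly by one convex condition of fixed size that has a converse.

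Section \ref{sec:pre} sets up the problem, and Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:ex} gives an analytic example, and Section \ref{sec:end} concludes.

{\it Notation.} We write $\|x\|_P^2=x^TPx$, and $\|\cdot\|$ is the Euclidean or spectral norm. Matrix square roots are positive semidefinite. The symbols $\col\{\cdot\}$, $\diag\{\cdot\}$ and $\ast$ denote stacking, block-diagonal matrices and symmetric blocks. In proofs, $c$ and $\varepsilon$ are positive constants that may change from line to line.

\section{Preliminaries}\label{sec:pre}
\subsection{Sampled-data loop with unknown matrices and delay}
The plant is
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,
\end{equation}
where $A$, and possibly $B$, are unknown. The state is sampled with period $h>0$, and the channel has a delay $d\ge0$. Put $\tau_j:=jh+d$ and $\ell:=\lfloor d/h\rfloor+1$, so that $\ell h>d$.

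At time $jh$ the sensor forms a message $y_j$ and decides whether to send it. Let $\hat y_j$ be the last message sent up to and including that time, with $\hat y_j=0$ for $j<0$. The input is
\begin{equation}\label{eq:input}
u(t)=K\hat y_j,\qquad t\in[\tau_j,\tau_{j+1}).
\end{equation}
A \emph{scheme} consists of a gain $K$, a triggering matrix $\Omega\succ0$, and arbitrary maps
\[
y_j=f_j\big(x(0),x(h),\dots,x(jh),\hat y_0,\dots,\hat y_{j-1}\big)
\]
with values in a space of any fixed finite dimension. It is \emph{linear} if $y_j=H\xi_j$ for a matrix $H$, where
\[
\xi_j:=\col\{x(jh),\hat y_{j-1},\dots,\hat y_{j-\ell}\}.
\]
It is \emph{memoryless} if $y_j=x(jh)$. The schemes of \cite{Wang} are memoryless.

\subsection{Systems consistent with noisy data}
Offline samples satisfy $\dot X=AX+BU+B_wW$. The matrices $\dot X,X,U,B_w$ are known, and the noise $W$ obeys $WQ_dW^T+WS_d+S_d^TW^T+R_d\succeq0$ with known $Q_d\prec0$, $S_d$ and $R_d$. Let $\mathcal Z:=\col\{X,U\}$. By \cite[Lemma 1]{Wang}, the consistent systems $M=[A~B]$ form the set
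\[
\Sigma:=\{M\mid MQ_cM^T+MS_c+S_c^TM^T+R_c\succeq0\},\qquad
\begin{bmatrix}Q_c&S_c\\ \ast&R_c\end{bmatrix}:=
\begin{bmatrix}-\mathcal Z&0\\ \dot X&B_w\end{bmatrix}
\begin{bmatrix}Q_d&S_d\\ \ast&R_d\end{bmatrix}
\begin{bmatrix}-\mathcal Z&0\\ \dot X&B_w\end{bmatrix}^T .
\]
If $B$ is known, the same formulas describe the consistent matrices $A$, with $\mathcal Z:=X$ and with $\dot X-BU$ in place of $\dot X$.

\begin{Assumption}[\emph{Rich data}]\label{as:rank}
The matrix $\mathcal Z$ has full row rank.
\end{Assumption}
This is equivalent to $Q_c\prec0$, which each of \cite[Theorems 2--6]{Wang} requires, either through an invertibility assumption or through the leading block of its LMIs. Completing the square gives the following known description.

\begin{Lemma}[\emph{Matrix ellipsoid} \cite{Bisoffi}]\label{lem:ell}
Let Assumption \ref{as:rank} hold. Put $[A_c~B_c]:=-S_c^TQ_c^{-1}$, $E:=(R_c-S_c^TQ_c^{-1}S_c)^{1/2}$ and $F=[F_1~F_2]:=(-Q_c)^{-1/2}$. Then
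\[
\Sigma=\{[A_c~B_c]+E\Delta F\mid\|\Delta\|\le1\}.
\]
For known $B$, the same holds with $A_c:=-S_c^TQ_c^{-1}$, $B_c:=B$, $F_1:=(-Q_c)^{-1/2}$ and $F_2:=0$.
\end{Lemma}
We treat both cases at once. Every trajectory of a plant in $\Sigma$ is a trajectory, with $w=\Delta z$, of the known system
\begin{equation}\label{eq:aux}
\dot x=A_cx+B_cu+Ew,\qquad z=F_1x+F_2u .
\end{equation}

\subsection{Dynamic event-triggering rule}
We keep the rule of \cite{Wang}. Define
\[
\rho(y,\hat y):=\sigma_1\|y\|_\Omega^2+\sigma_2\|\hat y\|_\Omega^2-\|\hat y-y\|_\Omega^2,\qquad \rho_j:=\rho(y_j,\hat y_j),
\]
and let
\begin{equation}\label{eq:trigger}
\hat y_j=\begin{cases}y_j,& j=0\ \text{ or }\ \eta_j+\theta\rho(y_j,\hat y_{j-1})<0,\\ \hat y_{j-1},&\text{otherwise,}\end{cases}
\qquad \eta_{j+1}=(1-\lambda)\eta_j+\rho_j .
\end{equation}

\begin{Assumption}[\emph{Triggering parameters}]\label{as:trig}
We have $\sigma_1\ge0$, $0\le\sigma_2<1$ and $\kappa:=\sigma_1+\sigma_2-\sigma_1\sigma_2>0$. Moreover, $\eta_0\ge0$, $\lambda>0$, $\theta>0$ and $1-\lambda-1/\theta\ge0$.
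\end{Assumption}
Assumptions \ref{as:rank} and \ref{as:trig} stand throughout. As in \cite[Lemma 3]{Wang}, $\eta_j\ge0$ for all $j$. Indeed, $\eta_j\ge0$ gives $\eta_j+\theta\rho_j\ge0$ in both cases of \eqref{eq:trigger}, and so $\eta_{j+1}\ge(1-\lambda-1/\theta)\eta_j$.

The thresholds enter only through $\kappa$. With $\bar K:=K/(1-\sigma_2)$, $\bar\Omega:=\Omega/(1-\sigma_2)$ and $v_j:=(1-\sigma_2)\hat y_j-y_j$, expansion gives
\begin{equation}\label{eq:sector}
\rho_j=\kappa\|y_j\|_{\bar\Omega}^2-\|v_j\|_{\bar\Omega}^2,\qquad K\hat y_j=\bar K(y_j+v_j).
\end{equation}

A loop is \emph{exponentially stable on $\Sigma$} if there are $c>0$ and $\gamma\in(0,1)$ such that, for every plant in $\Sigma$ and all initial values,
\[
\|x(t)\|^2+\eta_j\le c\gamma^j(\|x(0)\|^2+\eta_0),\qquad t\in[jh,(j+1)h).
\]

\subsection{Dissipative schemes}
A \emph{multiplier} is a positive, piecewise constant, $h$-periodic function $\mu$. Along \eqref{eq:aux}, put
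\[
J_{t_1}^{t_2}:=\int_{t_1}^{t_2}\mu\,(\|z\|^2-\|w\|^2)\,dt .
\]

\begin{Definition}[\emph{Dissipativity}]
A scheme is \emph{$\mu$-dissipative} if there are $\varepsilon,\beta>0$ such that \eqref{eq:input} and \eqref{eq:aux} imply
\begin{equation}\label{eq:C}
J_0^{\tau_N}+\sum_{j=0}^{N-1}\rho_j+\varepsilon\int_0^{\tau_N}\|w\|^2dt+\varepsilon\sum_{j=0}^{N-1}\big(\|x(\tau_j)\|^2+\|y_j\|^2+\|\hat y_j\|^2\big)\le\beta\|x(0)\|^2
\end{equation}
for all $N\ge1$, all $x(0)$, all locally square integrable $w$, and all sequences $\hat y_0,\hat y_1,\dots$
\end{Definition}
A constant multiplier can be normalized to $\mu\equiv1$ by rescaling $\Omega$.

\begin{Remark}[\emph{Excluded parameters}]
The statements in \cite{Wang} also admit $\theta=0$ and $\sigma_2\ge1$. We exclude $\theta=0$ because the test then ignores $\rho$, and $\eta_j$ can become negative. For $\sigma_2\ge1$, inequality \eqref{eq:C} fails with $x(0)=0$, $w=0$, $N=1$ and large $\hat y_0$. Lemma \ref{lem:func} below does not use $\sigma_2<1$, so it shows that the data-based LMIs of \cite{Wang} are then infeasible.
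\end{Remark}

\section{Main Results}\label{sec:main}
We first prepare two lemmas. The first one replaces the integral inequalities of the functional approach by an exact formula. Call $[t_1,t_2]$ \emph{regular} if there is $\varepsilon>0$ such that $J_{t_1}^{t_2}\le-\varepsilon\int_{t_1}^{t_2}\|w\|^2dt$ for all $w$, when $x(t_1)=0$ and $u=0$. Consider
\begin{align}
\dot Y&=A_cY+YA_c^T+\mu^{-1}EE^T+\mu YF_1^TF_1Y, & Y(t_1)&=0,\label{eq:Y}\\
\dot p&=A_cp+B_cu+\mu YF_1^T(F_1p+F_2u), & p(t_1)&=x(t_1),\label{eq:p}
\end{align}
and put $\bar J_{t_1}^{t_2}:=\int_{t_1}^{t_2}\mu\|F_1p+F_2u\|^2dt$.

\begin{Lemma}[\emph{Lifting}]\label{lem:lift}
The interval $[t_1,t_2]$ is regular if and only if \eqref{eq:Y} has a solution on it. In that case, fix $x(t_1)$ and $u$, and consider the relation
\begin{equation}\label{eq:end}
x(t_2)=p(t_2)+Y(t_2)^{1/2}\omega .
\end{equation}
\begin{enumerate}
\item[(a)] For every $w$ there is $\omega\in\mathbb R^n$ with \eqref{eq:end} and $J_{t_1}^{t_2}\le\bar J_{t_1}^{t_2}-\|\omega\|^2$.
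\item[(b)] For every $\omega\in\mathbb R^n$ there is $w$ with \eqref{eq:end} and $J_{t_1}^{t_2}\ge\bar J_{t_1}^{t_2}-\|\omega\|^2$. We say that this $w$ \emph{realizes} $\omega$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Variation of constants gives $Y\succeq0$ wherever $Y$ exists. Suppose it exists on $[t_1,t_2]$. For small $\epsilon>0$, equation \eqref{eq:Y} with $(1+\epsilon)\mu^{-1}$ in place of $\mu^{-1}$ and with initial value $\epsilon I$ has a solution $Y_\epsilon\succ0$ there. For $u=0$, completing the square gives
\[
\frac{d}{dt}\,x^TY_\epsilon^{-1}x\le\frac{\mu}{1+\epsilon}\|w\|^2-\mu\|z\|^2 .
\]
Integration shows that the interval is regular.

Given $\psi_2\in\mathbb R^n$, solve $\dot\psi=-A_c^T\psi-\mu F_1^T(F_1(p+Y\psi)+F_2u)$ with $\psi(t_2)=\psi_2$. Differentiation shows that $x^*=p+Y\psi$ is the state produced by $w^*=\mu^{-1}E^T\psi$, and that
\[
\frac{d}{dt}\,\psi^TY\psi=\mu\big(\|F_1p+F_2u\|^2-\|z^*\|^2+\|w^*\|^2\big).
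\]
Thus $w^*$ gives $J_{t_1}^{t_2}=\bar J_{t_1}^{t_2}-\|Y(t_2)^{1/2}\psi_2\|^2$. To obtain (b), choose $\psi_2$ so that $Y(t_2)^{1/2}\psi_2$ is the orthogonal projection of $\omega$ onto the range of $Y(t_2)$.

For any other $w$, we have $\frac{d}{dt}\psi^T(x-x^*)=\mu w^{*T}(w-w^*)-\mu z^{*T}(z-z^*)$. Expand $J_{t_1}^{t_2}$ around $w^*$. The second-order term is nonpositive by regularity, so
\[
J_{t_1}^{t_2}\le\bar J_{t_1}^{t_2}+\psi_2^TY(t_2)\psi_2-2\psi_2^T(x(t_2)-p(t_2))\qquad\text{for all }\psi_2 .
\]
The right side is therefore bounded below in $\psi_2$. Hence $x(t_2)-p(t_2)=Y(t_2)\psi_2$ for some $\psi_2$, and (a) holds with $\omega=Y(t_2)^{1/2}\psi_2$.

Finally, let $[t_1,t_2]$ be regular, and let $Y$ exist on $[t_1,t]$. Build $w^*$ on $[t_1,t]$ for $x(t_1)=0$ and $u=0$, and extend it by zero. Then
\[
\psi_2^TY(t)\psi_2=-J_{t_1}^{t}\ge-J_{t_1}^{t_2}\ge\varepsilon\int\|w^*\|^2\ge c\|x^*(t)\|^2=c\|Y(t)\psi_2\|^2,
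\]
with $c$ independent of $t$. So $\|Y(t)\|\le1/c$, and $Y$ cannot escape.
\end{proof}

Two consequences will be used repeatedly. First, \emph{if some scheme is $\mu$-dissipative, then $[0,d+h]$ is regular}. To see this, take $x(0)=0$, $\hat y_0=0$ and $N=1$ in \eqref{eq:C}, and scale $w$. Regularity passes to subintervals and to translates by multiples of $h$. Second, if $w$ realizes $\omega$ and $0<\epsilon\le1$, then $J_{t_1}^{t_2}\ge-\int\mu\|w\|^2$ gives
\begin{equation}\label{eq:margin}
J_{t_1}^{t_2}+\epsilon\int_{t_1}^{t_2}\mu\|w\|^2dt+\epsilon\bar J_{t_1}^{t_2}\ \ge\ \bar J_{t_1}^{t_2}-\|\omega\|^2+\epsilon\|\omega\|^2 .
\end{equation}
So margins in $w$, $x(t_1)$ and $u$ yield a margin in $\omega$.

We also need an elementary fact. For $\cP\succ0$, the function $b\mapsto\|r+Gb\|_{\cP}^2-\|b\|^2$ is strictly concave if and only if $\cP^{-1}\succ GG^T$, and then
\begin{equation}\label{eq:max}
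\max_b\big(\|r+Gb\|_{\cP}^2-\|b\|^2\big)=r^T(\cP^{-1}-GG^T)^{-1}r .
\end{equation}

\begin{Lemma}[\emph{Quadratic game}]\label{lem:game}
Let $\chi_{j+1}=f(\chi_j,a_j,b_j)$ with $f$ linear, and let $\cS$ be a quadratic form with $\cS(\chi,a,0)\ge0$. Write $\cS_\varepsilon:=\cS+\varepsilon\|\col\{\chi,a,b\}\|^2$. Suppose there are $\varepsilon,\beta>0$ such that, for each $\chi_0$, some strategy $a_j=a_j(b_0,\dots,b_{j-1})$ ensures
\begin{equation}\label{eq:game}
\sum_{j=0}^{N-1}\cS_{2\varepsilon}(\chi_j,a_j,b_j)\le\beta\|\chi_0\|^2\qquad\text{for all $N$ and all }b_0,b_1,\dots
\end{equation}
Then there are a matrix $K'$ and matrices $P_k\to P\succ0$ with the following properties.
\begin{enumerate}
\item[(a)] $\cS(\chi,K'\chi,b)+\|f(\chi,K'\chi,b)\|_P^2<\|\chi\|_P^2$ for all $(\chi,b)\ne0$.
\item[(b)] For each $k$, one can choose each $b_j$ as a function of $(\chi_j,a_j)$ so that $\sum_{j<k}\cS_\varepsilon(\chi_j,a_j,b_j)\ge\|\chi_0\|_{P_k}^2$, whatever $\chi_0$ and the $a_j$ are.
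\end{enumerate}
The variable $a$ may be absent.
\end{Lemma}
\begin{proof}
Set $P_0=0$ and
\[
\|\chi\|_{P_{k+1}}^2:=\min_a\max_b\big[\cS_\varepsilon(\chi,a,b)+\|f(\chi,a,b)\|_{P_k}^2\big].
\]
Assume that $P_k\succeq0$ is defined and satisfies (b). In \eqref{eq:game}, take $\chi_0=0$ and any $b_0$, and then follow (b) for $k$ steps. This gives $\cS_{2\varepsilon}(0,a_0,b_0)+\|f(0,a_0,b_0)\|_{P_k}^2\le0$, where $a_0$ does not depend on $b_0$. Hence the part of the bracket that is quadratic in $b$ is at most $-\varepsilon\|b\|^2$.

The maximum over $b$ therefore exists and is a quadratic form in $(\chi,a)$. Taking $b=0$ shows that it is at least $\varepsilon(\|\chi\|^2+\|a\|^2)$. So $P_{k+1}\succeq\varepsilon I$ is defined, and the maximizing $b$ gives (b) for $k+1$.

The recursion is monotone, and (b) and \eqref{eq:game} give $P_k\preceq\beta I$. Thus $P_k$ converges to some $P\succ0$. Concavity in $b$ and convexity in $a$ are uniform in $k$, so $P$ is a fixed point of the recursion. Its minimizer $a=K'\chi$ satisfies (a).
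\end{proof}

\subsection{Functionals, dissipativity and stability}
The next lemma explains the choice of \eqref{eq:C}. Its hypotheses describe an LMI proof by a Lyapunov--Krasovskii or looped-functional that is common to $\Sigma$ and accounts for the trigger by adding $\rho_j$. They do not restrict the integral terms or the integral inequalities used. Trajectories of \eqref{eq:input}, \eqref{eq:aux} are extended to $t<0$ with $w=0$ and $u=0$.

\begin{Lemma}[\emph{Functionals imply dissipativity}]\label{lem:func}
Consider a linear scheme. Suppose that each trajectory is assigned a locally absolutely continuous function $V$ and a finite-dimensional signal $\phi$, where $\phi(t)$ contains $x(t)$, $x(\tau_j)$, $y_j$ and $\hat y_j$ as subvectors for $t\in[\tau_j,\tau_{j+1})$. Suppose that there are $c>0$ and quadratic forms $q_s$, continuous in $s\in[0,h]$, such that:
\begin{enumerate}
\item[(i)] $V(\tau_j)\ge0$ for $j\ge0$, and $V(\tau_{-\ell})\le c\|x(0)\|^2$;
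\item[(ii)] $\dot V(t)+\rho_j\le q_{t-\tau_j}(\phi(t),\dot x(t))$ almost everywhere on $[\tau_j,\tau_{j+1})$, for $j\ge-\ell$;
\item[(iii)] $q_s(\phi,Ax+BK\hat y)<0$ for all $s$, all $[A~B]\in\Sigma$ and all vectors $\phi\ne0$, where $x$ and $\hat y$ are the corresponding subvectors of $\phi$.
\end{enumerate}
Then the scheme is $\mu$-dissipative for some multiplier $\mu$. A scheme certified by any of \cite[Theorems 2--6]{Wang} is $\mu$-dissipative with a constant $\mu$, at each $(h,d)$ covered by that theorem.
\end{Lemma}
\begin{proof}
Let $\mathcal Y\phi:=\col\{x,K\hat y\}$ and $z=F\mathcal Y\phi$. If $(\phi,w)\neq0$ and $\|w\|\le\|z\|$, then $\phi\ne0$ and $w=\Delta z$ for some $\|\Delta\|\le1$. Hence $q_s(\phi,[A_c~B_c]\mathcal Y\phi+Ew)<0$ by (iii).

The strict S-lemma \cite[Section 2.6.3]{Boyd} states the following for quadratic forms $q,q'$. If $q<0$ at all nonzero points with $q'\ge0$, and $q'>0$ somewhere, then $q+\mu q'$ is negative definite for some $\mu\ge0$. It applies because $F_1\ne0$. By strictness and by compactness of $[0,h]$, there is a positive piecewise constant $\mu_s$ with
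\begin{equation}\label{eq:S}
q_s(\phi,[A_c~B_c]\mathcal Y\phi+Ew)+\mu_s(\|z\|^2-\|w\|^2)\le-\varepsilon(\|\phi\|^2+\|w\|^2).
\end{equation}
Combine this with (ii), integrate over $[\tau_{-\ell},\tau_N]$, and divide by $h$. The terms $\rho_j$ with $j<0$ are $O(\|x(0)\|^2)$, and $w=0$ on $[\tau_{-\ell},0)$. By (i), we obtain \eqref{eq:C} with $\mu(\tau_j+s)=\mu_s/h$.

Now consider \cite{Wang}, reading the blocks of its LMIs as those produced by its proofs. (The printed blocks contain misprints, such as a missing $K$ in $\Psi$.) Let $V$ be its functional (23), which satisfies (i). Let $\phi$ be its augmented vector and $F_{\rm sl}$ its slack matrix. Its estimates (26)--(28) of $\dot V$ do not use the plant equation. So (ii) holds with
\[
q_s(\phi,\dot x)=\phi^T\Big(\frac{h-s}{h}\Upsilon_1+\frac sh\Upsilon_2\Big)\phi+2\phi^TF_{\rm sl}\big(\dot x-[A_c~B_c]\mathcal Y\phi\big),
\]
where $\Upsilon_1,\Upsilon_2$ are the matrices in its inequality (32), evaluated at $[A_c~B_c]$. After inserting the formulas of Lemma \ref{lem:ell} and taking Schur complements, its data-based LMIs read
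\[
\Upsilon_i+\mu_0^{-1}F_{\rm sl}EE^TF_{\rm sl}^T+\mu_0\mathcal Y^TF^TF\mathcal Y\prec0,\qquad i=1,2 .
\]
Here $\mu_0$ is the S-procedure scalar in Theorems 2 and 3 of \cite{Wang}, and its reciprocal in Theorems 4--6. For Theorems 5 and 6 one first undoes, by congruence, the change of state coordinates $G$ made there, so that the triggering matrix becomes $G^{-T}\Omega G^{-1}$. One more Schur complement gives \eqref{eq:S} with $\mu_s\equiv\mu_0$.
\end{proof}

In the other direction, dissipativity and stability both follow from an inequality over one sampling interval.

\begin{Theorem}[\emph{One-step condition}]\label{th:step}
Consider a linear scheme, and let $[0,h]$ be regular. Suppose that there are $\Pi\succeq0$ and $\varepsilon>0$ with
\begin{equation}\label{eq:D}
\|\xi_{j+1}\|_\Pi^2-\|\xi_j\|_\Pi^2+J_{jh}^{(j+1)h}+\rho_j\le-\varepsilon(\|\xi_j\|^2+\|\hat y_j\|^2)
\end{equation}
for all $\xi_j$, $\hat y_j$ and $w$. Then the scheme is $\mu$-dissipative, and the loop \eqref{eq:plant}, \eqref{eq:input}, \eqref{eq:trigger} is exponentially stable on $\Sigma$. More precisely, there are $c>0$ and $\gamma\in(0,1)$ such that
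\begin{equation}\label{eq:decay}
\|\xi_j\|^2+\eta_j\le c\gamma^j(\|\xi_0\|^2+\eta_0)
\end{equation}
for every plant in $\Sigma$, even if the same scheme is run with any period $h'$ and delay $d'\ge0$ close enough to $h$ and $d$.
\end{Theorem}
\begin{proof}
Regularity and Young's inequality give
\[
J_{jh}^{(j+1)h}+\rho_j\le c(\|\xi_j\|^2+\|\hat y_j\|^2)-\varepsilon\int_{jh}^{(j+1)h}\|w\|^2dt .
\]
Add a small multiple of this to \eqref{eq:D} and rescale $\Pi$. The result is \eqref{eq:D} with $\int\|w\|^2$ included in the margin. Given $N$, set $w=0$ after $\tau_N$ and $\hat y_j=y_j$ for $j\ge N$. This does not change the left side of \eqref{eq:C}. Sum over $0\le j<N+\ell$. The additional terms $J_{\tau_N}^{(N+\ell)h}$ and $\rho_j$, $j\ge N$, are nonnegative. Moreover, $\|y_j\|\le c\|\xi_j\|$, and $\|x(\tau_j)\|^2$ is bounded by a multiple of the margin at step $j+\ell-1$. This proves \eqref{eq:C}.

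For a plant in $\Sigma$ and $0\le d'<\ell h'$, we have $\xi_{j+1}=M(A,B,h',d')\col\{\xi_j,\hat y_j\}$ with $M$ continuous. At $(h,d)$, the choice $w=\Delta z$ makes $J_{jh}^{(j+1)h}\ge0$, so \eqref{eq:D} holds without this term. Since $\Sigma$ is compact, the latter inequality holds with $\varepsilon/2$ for all $(h',d')$ near $(h,d)$. Then $V_j:=\|\xi_j\|_\Pi^2+\eta_j$ satisfies
\[
0\le V_{j+1}\le V_j-\tfrac\varepsilon2(\|\xi_j\|^2+\|\hat y_j\|^2)-\lambda\eta_j .
\]
Hence $V_j$ is bounded above and below by positive multiples of $\|\xi_j\|^2+\|\hat y_j\|^2+\eta_j$, and it decays geometrically. Between samples, $\|x(t)\|\le c(\|\xi_j\|+\|\hat y_j\|)$.
\end{proof}

\subsection{Exact data-based analysis}
We now treat the loop of \cite{Wang} without modifying it. The input on $[jh,(j+1)h)$ is determined by $\zeta_j:=\col\{\xi_j,\hat y_j\}$. If $[0,h]$ is regular, solve \eqref{eq:Y} and \eqref{eq:p} on it. Define $\mathcal M$, $\mathcal G$ and symmetric $\mathcal R$, $\mathcal O$ by requiring, for arbitrary $\zeta_0$,
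\[
\mathcal M\zeta_0=\col\{p(h),\hat y_0,\dots,\hat y_{1-\ell}\},\qquad
\mathcal G=\col\{Y(h)^{1/2},0\},\qquad
\zeta_0^T\mathcal R\zeta_0=\bar J_0^h,\qquad
\zeta_0^T\mathcal O\zeta_0=\rho(x(0),\hat y_0).
\]

\begin{Theorem}[\emph{Exact test for memoryless schemes}]\label{th:analysis}
Let $h>0$, $d\ge0$ and $\mu$ be given. The memoryless scheme $(K,\Omega)$ is $\mu$-dissipative if and only if $[0,h]$ is regular and there is $\Pi\succ0$ with
\begin{equation}\label{eq:LMI0}
[\mathcal M~~\mathcal G]^T\Pi[\mathcal M~~\mathcal G]+\diag\big\{\mathcal R+\mathcal O-\diag\{\Pi,0\},\,-I\big\}\prec0 .
\end{equation}
This is an LMI in $(\Pi,\Omega)$. When the condition holds, all conclusions of Theorem \ref{th:step} follow.
\end{Theorem}
\begin{proof}
By Lemma \ref{lem:lift}(a), \eqref{eq:LMI0} implies \eqref{eq:D}, and Theorem \ref{th:step} applies.

Conversely, let \eqref{eq:C} hold, so that $[0,h]$ is regular. Consider the game without $a$ in which
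\[
\chi=\xi,\qquad b=\col\{\hat y-y,\omega\},\qquad f=\mathcal M\zeta+\mathcal G\omega,\qquad \cS=\zeta^T(\mathcal R+\mathcal O)\zeta-\|\omega\|^2 .
\]
Here $\cS\ge0$ when $b=0$. Any $\chi_0$ can be reached as $\xi_\ell$ with $w=0$, by choosing $x(0),\hat y_0,\dots,\hat y_{\ell-1}$ linearly in $\chi_0$. These first steps contribute $O(\|\chi_0\|^2)$ to \eqref{eq:C}. Realize the successive vectors $\omega$ on the following sampling intervals up to time $Nh$, and put $w=0$ afterwards. Then \eqref{eq:C} and \eqref{eq:margin} give \eqref{eq:game}. Lemma \ref{lem:game}(a) is \eqref{eq:LMI0} with $\Pi=P$.
\end{proof}

\subsection{Exact data-based co-design of controller and triggering matrix}
Let $[0,d+h]$ be regular. Denote by $Y_d$ and $Y_h$ the terminal values of \eqref{eq:Y} on $[0,d]$ and on $[d,d+h]$, respectively. On the second interval, with initial state $x$ and constant input $u$, write
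\[
p(d+h)=A_hx+B_hu,\qquad \bar J_d^{d+h}=\|C_1x+C_2u\|^2,
\]
where $[C_1~C_2]$ is the square root of the matrix of this quadratic form. Put $\cA:=\col\{A_h,C_1\}$ and $\cB:=\col\{B_h,C_2\}$. These matrices are computed once from the data and contain no decision variable.

Let $p_j$ be the terminal value of \eqref{eq:p} on $[jh,\tau_j]$. The input on this interval is fixed by earlier messages. So $p_j$ is a time-invariant linear function of $\xi_j$, available to the sensor at time $jh$.

\begin{Theorem}[\emph{Exact co-design for any delay}]\label{th:design}
Let Assumptions \ref{as:rank} and \ref{as:trig} hold, and let $h>0$, $d\ge0$ and a multiplier $\mu$ be given. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some scheme, linear or not, is $\mu$-dissipative.
\item[(ii)] Equation \eqref{eq:Y} is solvable on $[0,d+h]$, and there are $Q=Q^T\in\mathbb R^{n\times n}$, $\Gamma=\Gamma^T\in\mathbb R^{m\times m}$ and $L\in\mathbb R^{m\times n}$ such that, with $\cD:=\diag\{Q-Y_h,I\}-\cB\Gamma\cB^T$,
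\begin{align}
\begin{bmatrix}\cD&0&\cA Q+\cB L\\ \ast&\Gamma&\sqrt\kappa\,L\\ \ast&\ast&Q\end{bmatrix}&\succ0,\label{eq:LMI1}\\
\cD-\cA Y_d\cA^T&\succ0.\label{eq:LMI2}
\end{align}
\end{enumerate}
Given a solution, put
\[
\bar K:=-(\cB^T\cD^{-1}\cB+\kappa\Gamma^{-1})^{-1}\cB^T\cD^{-1}\cA,\qquad P_*:=\cA^T\cD^{-1}(\cA+\cB\bar K).
\]
Then the linear scheme
\begin{equation}\label{eq:scheme}
y_j=(I-Y_dP_*)^{-1}p_j,\qquad K=(1-\sigma_2)\bar K,\qquad
\Omega=(1-\sigma_2)\Big(\bar K^T\Gamma^{-1}\bar K+\frac{Q^{-1}-P_*}{2\kappa}\Big)
\end{equation}
is well defined and satisfies \eqref{eq:D}. In particular, it is $\mu$-dissipative and makes the loop \eqref{eq:plant}, \eqref{eq:input}, \eqref{eq:trigger} exponentially stable on $\Sigma$.
\end{Theorem}

\begin{proof}
Throughout, $P=Q^{-1}$, $\cP:=\diag\{P,I\}$ and $\cE:=\col\{Y_h^{1/2},0\}$, so that $\cD=\cP^{-1}-\cE\cE^T-\cB\Gamma\cB^T$. Steps 1--3 prove (ii)$\Rightarrow$(i) and the last assertion. Steps 4 and 5 prove (i)$\Rightarrow$(ii).

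\emph{Step 1: one holding interval.} By \eqref{eq:LMI1}, the matrices $\cD$, $\Gamma$ and $Q$ are positive definite. Define
\[
g(x,\bar u):=\|\cA x+\cB\bar u\|_{\cD^{-1}}^2+\kappa\|\bar u\|_{\Gamma^{-1}}^2 .
\]
Let $u=\bar u+e$ be constant on $[\tau_j,\tau_{j+1})$. Lemma \ref{lem:lift}(a) and \eqref{eq:max}, with $G=[\cB\Gamma^{1/2}~~\cE]$, give for all $w$ and $e$
\begin{equation}\label{eq:hold}
J_{\tau_j}^{\tau_{j+1}}+\|x(\tau_{j+1})\|_P^2+\kappa\|\bar u\|_{\Gamma^{-1}}^2-\|e\|_{\Gamma^{-1}}^2\le g(x(\tau_j),\bar u).
\end{equation}
The minimum of $g(x,\cdot)$ is attained at $\bar Kx$ and equals $\|x\|_{P_*}^2$, where $P_*$ is symmetric. By a Schur complement, \eqref{eq:LMI1} says that $g(x,LQ^{-1}x)<\|x\|_P^2$ for $x\ne0$. Hence $0\preceq P_*\prec P$, and $\Omega\succ0$.

Inequality \eqref{eq:LMI2} is equivalent to
\begin{equation}\label{eq:concave}
Y_d^{1/2}\cA^T\cD^{-1}\cA Y_d^{1/2}\prec I .
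\end{equation}
Since $P_*\preceq\cA^T\cD^{-1}\cA$, it follows that $Y_d^{1/2}P_*Y_d^{1/2}\prec I$. So $I-Y_dP_*$ is invertible, and $P_*Y_dP_*\preceq P_*$.

\emph{Step 2: the delay interval.} Put $\omega_j:=Y_d^{1/2}P_*y_j$, so that $p_j+Y_d^{1/2}\omega_j=y_j$. Define
\[
\cV(\xi_j):=\bar J_{jh}^{\tau_j}+\|y_j\|_P^2-\|\omega_j\|^2 .
\]
This is a quadratic form in $\xi_j$, and it is nonnegative because $P_*Y_dP_*\preceq P$. By \eqref{eq:concave}, the function
\[
\omega\mapsto g(p_j+Y_d^{1/2}\omega,\bar Ky_j)-\|\omega\|^2
\]
is concave. Its gradient at $\omega_j$ is $2Y_d^{1/2}\cA^T\cD^{-1}(\cA+\cB\bar K)y_j-2\omega_j=0$. Its maximum is therefore $\|y_j\|_{P_*}^2-\|\omega_j\|^2$.

By \eqref{eq:sector}, we may use \eqref{eq:hold} with $\bar u=\bar Ky_j$ and $e=\bar Kv_j$. Adding the bound of Lemma \ref{lem:lift}(a) on $[jh,\tau_j]$, we obtain, for all $\hat y_j$ and all $w$ on $[jh,\tau_{j+1}]$,
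\begin{equation}\label{eq:two}
J_{jh}^{\tau_{j+1}}+\|x(\tau_{j+1})\|_P^2+\kappa\|\bar Ky_j\|_{\Gamma^{-1}}^2-\|\bar Kv_j\|_{\Gamma^{-1}}^2\le\cV(\xi_j)-\|y_j\|_{P-P_*}^2 .
\end{equation}

\emph{Step 3: the one-step inequality.} Let $w$ be given on $[jh,(j+1)h]$. Together with $\xi_j$ and $\hat y_j$, it determines $\xi_{j+1}$. Extend $w$ to $[(j+1)h,\tau_{j+1}]$ so that it realizes $\omega_{j+1}$ there. Then $x(\tau_{j+1})=y_{j+1}$ and
\[
J_{(j+1)h}^{\tau_{j+1}}+\|x(\tau_{j+1})\|_P^2\ge\cV(\xi_{j+1}).
\]
Insert this in \eqref{eq:two}, and use \eqref{eq:sector} with the matrix $\Omega$ in \eqref{eq:scheme}. The result is
\[
\cV(\xi_{j+1})-\cV(\xi_j)+J_{jh}^{(j+1)h}+\rho_j\le-\frac12\|y_j\|_{P-P_*}^2-\frac1{2\kappa}\|v_j\|_{P-P_*}^2\le-\varepsilon(\|y_j\|^2+\|\hat y_j\|^2).
\]
Add to $\cV$ the term $\epsilon\sum_{i=1}^\ell(\ell+1-i)\|\hat y_{j-i}\|^2$ with $0<\epsilon<\varepsilon/\ell$. Its increment is $\epsilon\ell\|\hat y_j\|^2-\epsilon\sum_{i=1}^\ell\|\hat y_{j-i}\|^2$. The right side thus becomes negative definite in $(y_j,\hat y_j,\dots,\hat y_{j-\ell})$. These vectors determine $x(jh)$ linearly, because the transition matrix of \eqref{eq:p} is invertible. This proves \eqref{eq:D}, and Theorem \ref{th:step} applies.

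\emph{Step 4: reduction of (i) to a game.} Let a scheme satisfy \eqref{eq:C}. Then $[0,d+h]$ is regular, so \eqref{eq:Y} is solvable on it. Using the quantities in \eqref{eq:sector} for this scheme, put $a_j:=\bar\Omega^{1/2}y_j$, $e_j:=\bar\Omega^{1/2}v_j$ and $\Lambda:=\bar K\bar\Omega^{-1/2}$. Then $K\hat y_j=\Lambda(a_j+e_j)$ and $\rho_j=\kappa\|a_j\|^2-\|e_j\|^2$. Consider the game with $b=\col\{e,\omega\}$ and
\begin{align*}
f&=A_h\chi+B_h\Lambda(a+e)+Y_h^{1/2}\omega,\\
\cS&=\|C_1\chi+C_2\Lambda(a+e)\|^2+\kappa\|a\|^2-\|b\|^2 .
\end{align*}
A sequence $b_0,b_1,\dots$ generates a trajectory recursively. The trajectory up to $\tau_j$ and the earlier held messages determine $\chi_j=x(\tau_j)$ and $a_j$. Then $e_j$ determines $\hat y_j$, and $w$ is chosen on $[\tau_j,\tau_{j+1}]$ to realize the component $\omega$ of $b_j$.

Start with $x(0)=e^{-A_cd}\chi_0$ and $w=0$ on $[0,d]$, so that $J_0^d\ge0$. The scheme then defines a strategy $a_j(b_0,\dots,b_{j-1})$, and \eqref{eq:C} and \eqref{eq:margin} give \eqref{eq:game} for a sufficiently small $\varepsilon$. Let $P$, $P_k$ and $K'$ be given by Lemma \ref{lem:game}, and put $Q:=P^{-1}$. Part (a) of that lemma with $\chi=0$ gives
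\[
\cD_0:=\cP^{-1}-\cE\cE^T-\cB\Lambda\Lambda^T\cB^T\succ0 .
\]
Maximizing over $b$ in part (a) by \eqref{eq:max} then gives
\begin{equation}\label{eq:nec1}
\|(\cA+\cB\Lambda K')\chi\|_{\cD_0^{-1}}^2+\kappa\|K'\chi\|^2<\|\chi\|_P^2,\qquad\chi\ne0 .
\end{equation}

\emph{Step 5: the constraint imposed by the delay.} Now start with $x(0)=0$, and let $w$ realize an arbitrary $\omega'$ on $[0,d]$. Then $\chi_0=Y_d^{1/2}\omega'$, while $a_0$ is a fixed vector, because the first message is formed before $w$ acts. Choose $b_0$ freely, and choose $b_1,\dots,b_k$ by Lemma \ref{lem:game}(b). From \eqref{eq:C} and \eqref{eq:margin},
\[
-(1-2\varepsilon)\|\omega'\|^2+\cS(\chi_0,a_0,b_0)+2\varepsilon\|b_0\|^2+\|f(\chi_0,a_0,b_0)\|_{P_k}^2\le0 .
\]
Let $k\to\infty$. Then scale $(\omega',b_0)$ by $t$, divide by $t^2$, and let $t\to\infty$, which removes $a_0$. With $b_0=\col\{e,\omega\}$, we get
\[
\|\cA Y_d^{1/2}\omega'+\cB\Lambda e+\cE\omega\|_{\cP}^2\le(1-2\varepsilon)(\|\omega'\|^2+\|e\|^2+\|\omega\|^2).
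\]
Hence $\cD_0\succ\cA Y_d\cA^T$.

Finally, take $L:=\Lambda K'Q$ and $\Gamma:=\Lambda\Lambda^T+\epsilon I$. Then $\|\Lambda K'\chi\|_{\Gamma^{-1}}\le\|K'\chi\|$, and $\cD\to\cD_0$ as $\epsilon\to0$. For small $\epsilon>0$, \eqref{eq:nec1} therefore gives \eqref{eq:LMI1}, and \eqref{eq:LMI2} holds as well.
\end{proof}

\begin{Remark}[\emph{Size and structure}]
The LMIs have orders $3n+2m$ and $2n+m$ for every delay. For $\mu\equiv1$, which covers all constant multipliers, there is no scalar to tune, and $d$ enters the LMIs only through $Y_d$ in \eqref{eq:LMI2}. The message in \eqref{eq:scheme} has $n$ entries, and the receiver is a static gain with a zero-order hold, as in \cite{Wang}. For $d=0$ the scheme is memoryless. For long delays and exponentially unstable plants, a memoryless scheme cannot be dissipative; see Theorem \ref{th:delay}(c).
\end{Remark}

If the thresholds may be chosen, the converse extends to every triggering rule and every receiver that updates a held input at the times $\tau_j$.

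\begin{Corollary}[\emph{Other triggering rules}]\label{cor:any}
Let $u(t)=u_j$ on $[\tau_j,\tau_{j+1})$ and $u=0$ on $[0,d)$, where $u_j$ is any function of $x(0),x(h),\dots,x(jh)$. Suppose that, for some $\varepsilon,\beta>0$, all trajectories of \eqref{eq:aux} under this law satisfy
\[
J_0^{\tau_N}+\varepsilon\int_0^{\tau_N}\|w\|^2dt+\varepsilon\sum_{j<N}(\|x(\tau_j)\|^2+\|u_j\|^2)\le\beta\|x(0)\|^2,\qquad N\ge1 .
\]
Then condition (ii) of Theorem \ref{th:design} holds for all sufficiently small $\kappa>0$.
\end{Corollary}
\begin{proof}
Regularity of $[0,d+h]$ follows by taking $x(0)=0$ and $N=1$, which fixes $u_0$, and scaling $w$. Repeat Steps 4 and 5 with $a_j=u_j$, $\Lambda=I$, $\kappa=0$ and no variable $e$. This gives \eqref{eq:nec1} and $\cD_0\succ\cA Y_d\cA^T$, now with $\cD_0=\cP^{-1}-\cE\cE^T$. Take $L=K'Q$, then $\Gamma\succ0$ small, and then $\kappa$ small.
\end{proof}

\subsection{Unknown delays and comparison with earlier conditions}
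Design the scheme \eqref{eq:scheme} for an upper bound $\bar d$ on the delay, with $\ell=\lfloor\bar d/h\rfloor+1$. If packets carry time stamps of a common clock, the receiver can buffer the message of time $jh$ until $jh+\bar d$. Theorem \ref{th:design} then covers arbitrary time-varying delays in $[0,\bar d]$. In the setting of \cite{Wang}, the delay is an unknown constant and no stamps are used. In that case the sensor can search for the missing waiting time, as follows.

Fix a sequence $\varpi_1,\varpi_2,\dots$ in $[0,\bar d]$, every tail of which is dense. Stage $i$ starts at sample $j_i$, with $j_1=0$. The sensor clears its stored messages and runs \eqref{eq:trigger}, \eqref{eq:scheme} with $j_i$ as the initial sample, but it keeps each packet for a time $\varpi_i$ before dispatching it. It monitors $\nu_j:=\|\xi_j\|^2+\eta_j$, and stops at the first $j$ with
\begin{equation}\label{eq:test}
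\nu_j>(i+1)\Big(\frac{i}{i+1}\Big)^{j-j_i}\nu_{j_i}.
\end{equation}
It then dispatches the zero message, again after $\varpi_i$, freezes $\eta$, and stays silent until $j_{i+1}:=j+2\ell$.

\begin{Theorem}[\emph{Unknown constant delay}]\label{th:unknown}
Let condition (ii) of Theorem \ref{th:design} hold at $(h,\bar d)$. For every constant delay $d\in[0,\bar d]$, the above procedure makes the loop exponentially stable on $\Sigma$. The stability constants and a bound on the number of stages can be chosen independently of $d$, the plant and the initial values.
\end{Theorem}
\begin{proof}
Since $d+\varpi_i<2\ell h$, each stage starts with zero input and an empty channel. Until it stops, stage $i$ is therefore the loop of Theorem \ref{th:design} with actual delay $d+\varpi_i$. By Theorem \ref{th:step}, there is $\epsilon>0$ such that \eqref{eq:decay} holds within this stage if $|d+\varpi_i-\bar d|\le\epsilon$.

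With $c$ and $\gamma$ from \eqref{eq:decay}, choose $i_0\ge c$ such that $i_0/(i_0+1)\ge\gamma$. Then choose $i_1$ such that $\varpi_{i_0},\dots,\varpi_{i_1}$ is $\epsilon$-dense in $[0,\bar d]$. For every $d$, one of these stages can never satisfy \eqref{eq:test}. So there are at most $i_1$ stages.

Put $\gamma_1:=i_1/(i_1+1)$. At each sample $k$ of stage $i$ before it stops, $\nu_k\le(i_1+1)\gamma_1^{k-j_i}\nu_{j_i}$ and $\|\hat y_k\|\le c\|\xi_k\|$. Suppose that it stops at $j$. Then $j>j_i$ and $\eta_j\le c\nu_{j-1}$. On $[(j-1)h,j_{i+1}h]$, an interval of fixed length, the state is generated by $x((j-1)h)$ and by those $\hat y_k$ of this stage with $j-1-2\ell\le k<j$. Since $\Sigma$ is bounded, we obtain
\[
\|x(t)\|^2+\eta_k\le c\gamma_1^{k-j_i}\nu_{j_i},\qquad t\in[kh,(k+1)h),
\]
throughout the stage and its pause. For the same reason, $\nu_{j_{i+1}}\le c\gamma_1^{j_{i+1}-j_i}\nu_{j_i}$. Multiplying at most $i_1$ such bounds proves the claim.
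\end{proof}

\begin{Corollary}[\emph{Comparison}]\label{cor:compare}
Suppose that the LMIs of one of \cite[Theorems 2--6]{Wang} are feasible for $[\underline h,\bar h]\times[\underline d,\bar d]$. Then the following hold with the same triggering parameters.
\begin{enumerate}
\item[(a)] The resulting $(K,\Omega)$ passes the test of Theorem \ref{th:analysis} with a constant multiplier at every point of the rectangle.
\item[(b)] For each $h\in[\underline h,\bar h]$, condition (ii) of Theorem \ref{th:design} holds at $(h,\bar d)$ with $\mu\equiv1$. The design for this $h$, operated as in Theorem \ref{th:unknown}, is exponentially stable on $\Sigma$ for every unknown $d\in[0,\bar d]$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Lemma \ref{lem:func} gives dissipativity with a constant multiplier. Apply Theorem \ref{th:analysis} for (a). For (b), normalize the multiplier and apply Theorems \ref{th:design} and \ref{th:unknown}.
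\end{proof}
Thus, for each $h$, one convex problem succeeds whenever even a global solution of the nonconvex design problem in \cite{Wang} would.

\subsection{The largest tolerable delay}
Dissipativity asks for more than stability of each fixed plant in $\Sigma$, since it also covers time-varying $\Delta$ and arbitrary held messages. We now bound what this costs in terms of delay. Fix $h$, $A_c$, $B_c$, $E$ and $F$, and let $\Sigma_\delta$ be the set obtained by replacing $E$ with $\delta E$, $\delta>0$.

\begin{Theorem}[\emph{Asymptotically optimal delay}]\label{th:delay}
Let $A_c$ have spectral abscissa $\alpha>0$, and let $(e^{A_ch},\int_0^he^{A_cs}B_c\,ds)$ be stabilizable.
\begin{enumerate}
\item[(a)] There is $\kappa_0>0$ with the following property. For each $\alpha'>\alpha$ there is $c_0>0$ such that condition (ii) of Theorem \ref{th:design} holds for $\Sigma_\delta$ with $\mu\equiv1$ whenever $\kappa\le\kappa_0$ and $\delta e^{\alpha'd}\le c_0$. One may take $\alpha'=\alpha$ if the eigenvalues with real part $\alpha$ are semisimple.
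\item[(b)] Let $E$ and $F$ be invertible. There is $C_0$, independent of $\delta$ and $d$, with the following property. If a finite-dimensional LTI controller from the samples $x(jh)$ to the inputs held on $[\tau_j,\tau_{j+1})$ internally stabilizes every fixed plant in $\Sigma_\delta$, then $\delta e^{\alpha d}\le C_0$.
\item[(c)] There is $d_0$, depending only on $A_c$ and $h$, such that for $d>d_0$ no memoryless scheme is $\mu$-dissipative for any $\mu$. In particular, the LMIs of \cite[Theorems 2--6]{Wang} are infeasible for $\bar d>d_0$, however small $\delta$ is.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) At $\delta=0$ we have $Y=0$, and $(A_h,B_h)$ is the sampled pair. Choose $K'$ that stabilizes it. A Lyapunov equation gives $P\succ0$ with $\|(\cA+\cB K')x\|_{\cP}^2<\|x\|_P^2$ for $x\ne0$. So \eqref{eq:LMI1} holds with $Q=P^{-1}$, $L=K'Q$, a small $\Gamma\succ0$, and all $\kappa$ up to some $\kappa_0>0$. By continuity, it holds for all small $\delta$, with $\cD\succeq\varepsilon I$ and $\cA$ bounded. None of this depends on $d$.

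It remains to bound the solution of \eqref{eq:Y} started at time $0$. Since $\|e^{A_ct}\|\le ce^{\alpha't}$, variation of constants shows that $r(t):=e^{-2\alpha't}\|Y(t)\|$ satisfies
\[
r(t)\le c_1\delta^2+c_2\int_0^te^{2\alpha's}r(s)^2ds
\]
for some $c_1,c_2>0$. If $r\le2c_1\delta^2$ on $[0,t]$ and $\delta^2e^{2\alpha't}<\alpha'/(2c_1c_2)$, the right side is less than $2c_1\delta^2$. By continuation, for small $c_0$ the solution exists on $[0,d+h]$, and $\|Y_d\|\le2c_1c_0^2$. Decreasing $c_0$ gives \eqref{eq:LMI2}.

(b) The set $\Sigma_\delta$ contains $[A_c~~kB_c]$ for all real $k$ with $|k-1|\le r$, where $r:=\delta/\|E^{-1}[0~B_c]F^{-1}\|$. The plant with $k=0$ cannot be stabilized, so $r<1$. Take as the sampled state the plant state, the last $\ell$ inputs and the controller state. The closed-loop matrix then has the form $\mathbf A+(k-1)\mathbf B\mathbf C$, where $\mathbf C$ gives the controller output and $\mathbf B$ adds a perturbation to it. The matrix $\mathbf A$ is Schur stable.

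The function $T(\zeta):=\zeta\mathbf C(I-\zeta\mathbf A)^{-1}\mathbf B$ is analytic in the unit disc. A perturbation at step $0$ does not affect the samples before step $\ell$, so $T(\zeta)=O(\zeta^\ell)$. Moreover,
\[
\det\big(I-\zeta(\mathbf A+(k-1)\mathbf B\mathbf C)\big)=\det(I-\zeta\mathbf A)\det\big(I-(k-1)T(\zeta)\big).
\]
Stability for $|k-1|\le r$ implies that, for $|\zeta|<1$, the matrix $rT(\zeta)$ has no eigenvalue in $(-\infty,-1]\cup[1,\infty)$. For $k=0$, the closed-loop spectrum contains that of $e^{A_ch}$. So $T(\zeta_0)$ has the eigenvalue $-1$ at some $\zeta_0$ with $|\zeta_0|=e^{-\alpha h}$.

The function $\varphi(s):=s/(1+\sqrt{1-s^2})$ maps the complement of the two rays analytically into the unit disc. Hence $S(\zeta):=\varphi(rT(\zeta))$ is analytic, has its eigenvalues in the unit disc, and is $O(\zeta^\ell)$. The Schwarz lemma gives $|\tr S(\zeta)^i|\le m|\zeta|^{\ell i}$ for all $i\ge1$. The spectral radius of a matrix $S$ equals $\limsup_i|\tr S^i|^{1/i}$, so that of $S(\zeta)$ is at most $|\zeta|^\ell$. At $\zeta_0$ this gives
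\[
r/2\le|\varphi(-r)|\le e^{-\alpha h\ell}\le e^{-\alpha d},
\]
which proves (b).

(c) By the proof of Theorem \ref{th:analysis}, a dissipative memoryless scheme satisfies \eqref{eq:D} with $\Pi\succ0$. Put $w=0$ and $\hat y_j=y_j$. Then the matrix $\mathbf A$ of the map $\xi_j\mapsto\xi_{j+1}$, which has order $n(\ell+1)$, is Schur stable. In its block graph, every cycle through a stored message has length at least $\ell$. Therefore
\[
|\tr e^{khA_c}|=|\tr\mathbf A^k|\le n(\ell+1),\qquad1\le k<\ell .
\]
Let $\ell>n$. Inverting the Vandermonde matrix of the distinct eigenvalues of $e^{hA_c}$ shows that the largest of these traces over $\ell-n\le k<\ell$ has modulus at least $ce^{\alpha h(\ell-n)}$, where $c$ depends only on $A_c$ and $h$. This bounds $\ell$, and hence $d$. The last assertion follows from Lemma \ref{lem:func}.
\end{proof}

For invertible $E$ and $F$, the delay certified in (a) and the bound in (b) are thus both $(1+o(1))\alpha^{-1}\ln(1/\delta)$. If the dominant eigenvalues are semisimple, they differ by at most an additive constant. Part (b) makes no claim about time-varying or adaptive controllers.

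\section{Example}\label{sec:ex}
The following example, which can be checked by hand, shows that the improvement is strict also for $d<h$. Let $n=m=1$, $\mathcal Z=I_2$, $\dot X=[1~1]$, $B_w=1$, $Q_d=-I$, $S_d=0$ and $R_d=\delta^2$. Then $A_c=B_c=1$, $E=\delta$ and $F=I$.

(\emph{Proposed design}) Fix any $h>0$, $d\ge0$ and $0<\kappa<e^{-2h}$, and choose $\vartheta$ with $\kappa e^{2h}<\vartheta<1$. Let $\mu\equiv1$. At $\delta=0$ we have $Y_h=Y_d=0$, $A_h=e^h$ and $B_h=e^h-1$. Take $Q=\epsilon$, $\Gamma=\epsilon\vartheta/B_h^2$ and $L=-\epsilon e^h/B_h$. As $\epsilon\to0$, the terms with $C_1$ and $C_2$ are of higher order, and \eqref{eq:LMI1}, \eqref{eq:LMI2} reduce to $\kappa e^{2h}<\vartheta<1$. By continuity, condition (ii) of Theorem \ref{th:design} holds for all small $\delta>0$.

(\emph{Strictness of the co-design}) Let $0\le d<h$. A dissipative memoryless scheme must stabilize the central plant when every sample is sent, that is, the recursion
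\[
x_{j+1}=\big(e^h+K(e^{h-d}-1)\big)x_j+K(e^h-e^{h-d})x_{j-1}.
\]
Its characteristic polynomial must be positive at $1$, which gives $K<-1$. The constant term must have modulus less than $1$, which then forces $e^h-e^{h-d}<1$. For $h=2$ and $d=0.2$ this difference exceeds $1.3$. So none of \cite[Theorems 2--6]{Wang} applies there, for any $\delta$ and any thresholds.

(\emph{Strictness of the analysis}) Let $\underline d=0$, as in the numerical examples of \cite{Wang}. At $d=0$ its functional reduces on $[0,h]$ to
\[
V=p_0x(t)^2+(h-t)\,t\,s_0x(0)^2+(h-t)r_0\int_0^t\dot x^2ds,\qquad p_0>0 .
\]
Its LMIs require $\dot V<0$ for every history, provided that $\hat y_0=x(0)=1$ and that $\dot x=x+K$ at the current instant. Write $K=-1-k$, where $k>0$ by the previous paragraph. At $t=0$, and at $t=h$ with the history $x(s)=1+ks$, this gives
\[
-2p_0k+hs_0+hr_0k^2<0,\qquad 2p_0(1+hk)(h-1)k-hs_0-hr_0k^2<0 .
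\]
Adding these yields $(1+hk)(h-1)<1$, so $h<2$ even for exact data. In contrast, the scheme \eqref{eq:scheme} is memoryless at $d=0$. It therefore passes the test of Theorem \ref{th:analysis} for any given $h$, once $\kappa<e^{-2h}$ and $\delta$ is small.

\section{Concluding Remarks}\label{sec:end}
For data of full row rank and a given multiplier, the existence of a dissipative dynamic event-triggered scheme was shown to be equivalent to a Riccati solvability check and two LMIs whose size does not depend on the delay. With the multiplier equal to one, this condition holds whenever any data-based condition of \cite{Wang} does, and in strictly more cases. Under the hypotheses of Theorem \ref{th:delay}, it certifies asymptotically the largest delay that LTI control can tolerate. The exactness concerns dissipativity, and we do not claim that the LMIs are necessary for stability of each fixed plant along the actual triggering sequence. The best choice of a nonconstant multiplier was not addressed.

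\begin{thebibliography}{99}
\bibitem{Wang} X. Wang, J. Sun, J. Berberich, G. Wang, F. Allg\"ower, and J. Chen, ``Data-driven control of dynamic event-triggered systems with delays,'' arXiv:2110.12768. Theorem and equation numbers refer to the arXiv text.
\bibitem{Heemels2013} W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{Girard} A. Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{Seuret} A. Seuret, ``A novel stability analysis of linear systems under asynchronous samplings,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{Briat} C. Briat, ``Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints,'' arXiv:1304.1998.
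\bibitem{Heemels2016} W. P. M. H. Heemels, G. E. Dullerud, and A. R. Teel, ``$\mathcal L_2$-gain analysis for a class of hybrid systems with applications to reset and event-triggered control: A lifting approach,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{Borgers} D. P. Borgers, V. S. Dolk, and W. P. M. H. Heemels, ``Riccati-based design of event-triggered controllers for linear systems with delays,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{Selivanov} A. Selivanov and E. Fridman, ``Predictor-based networked control under uncertain transmission delays,'' arXiv:1511.05328.
\bibitem{Waarde} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{Bisoffi} A. Bisoffi, C. De Persis, and P. Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol. 145, 2022.
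\bibitem{Berberich} J. Berberich, S. Wildhagen, M. Hertneck, and F. Allg\"ower, ``Data-driven analysis and control of continuous-time systems under aperiodic sampling,'' arXiv:2011.09221.
\bibitem{Rueda} J. G. Rueda-Escobedo, E. Fridman, and J. Schiffer, ``Data-driven control for linear discrete-time delay systems,'' arXiv:2010.02657.
\bibitem{Ayaka} K. Ayaka, T. Namba, and K. Takaba, ``Data-driven sub-optimal LQ regulator for linear input-delay systems based on informativity,'' arXiv:2605.01880.
\bibitem{Dinh} N. T. Dinh, B. H. Nguyen, A. Peregudin, and E. Dogadin, ``Robust data-driven output feedback for systems with unknown input delays,'' arXiv:2611.00841.
\bibitem{WangDT} X. Wang, J. Berberich, J. Sun, G. Wang, F. Allg\"ower, and J. Chen, ``Model-based and data-driven control of event- and self-triggered discrete-time LTI systems,'' arXiv:2202.08019.
\bibitem{DePersis} C. De Persis, R. Postoyan, and P. Tesi, ``Event-triggered control from data,'' arXiv:2208.11634.
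\bibitem{Yang} Z. Yang, X. Lyu, D. Shi, and L. Shi, ``Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems,'' arXiv:2605.17816.
\bibitem{Bamieh} B. Bamieh and J. B. Pearson, ``A general framework for linear periodic systems with applications to $H^\infty$ sampled-data control,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{Basar} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.
\bibitem{Nagpal} K. M. Nagpal and R. Ravi, ``$H_\infty$ control and estimation problems with delayed measurements: State-space solutions,'' \emph{SIAM J. Control Optim.}, vol. 35, pp. 1217--1243, 1997.
\bibitem{FuXie} M. Fu and L. Xie, ``The sector bound approach to quantized feedback control,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.
\bibitem{FuBarmish} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
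\bibitem{Khargonekar} P. P. Khargonekar and A. Tannenbaum, ``Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\end{thebibliography}
\end{document}
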